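# On the Smoothness of Selective Self-Attention: Beyond Quadratic Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-attention head should be able to single out one token among $n$, and it should be stable under perturbations of its input. We determine how far these two goals are compatible when the score function may be chosen freely. Let $\mathcal E(n)=2^{\sqrt{(\log_2 n)/2}}$. We prove that every softmax head that can retrieve one token among $n$ unrelated ones has Euclidean Lipschitz constant at least $\mathcal E(n)$, up to a logarithmic factor, once the dimension exceeds a threshold of order $n^{o(1)}$. The score is only assumed to be continuous. Conversely, an explicit log-normal score attains $\mathcal E(n)$ up to a logarithmic factor, on unbounded inputs and in every dimension. The published guarantee for $L_2$ attention is $O(\sqrt n\log n)$, and we show that the Laplace score has exact order $n^{(2-\sqrt2)/4}\sqrt{\log n}$ in high dimension. Thus polynomial growth in the context length can be avoided, but polylogarithmic growth cannot be achieved.

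## 1 Introduction

Self-attention [13] replaces each token by a weighted average of all tokens. The weights are obtained by applying the softmax to pairwise scores. The Lipschitz constant of this map enters robustness certificates, generalization bounds and the construction of invertible residual networks [6]. For the usual dot-product score, the constant is infinite on unbounded inputs [6]. This has led to several redesigns of the score [2, 6, 10].

Stability alone is easy to obtain, since a constant score gives a 1-Lipschitz map. However, a head with bounded scores spreads its weight over the whole sequence as the length grows [14]. The relevant design question is therefore the following.

> *Among all score functions that can still select one token out of $n$, what is the smallest possible Lipschitz constant?*

**Related works.** Kim, Papamakarios and Mnih [6] introduced $L_2$ attention, whose score is a negative squared distance. They bounded its global Euclidean Lipschitz constant by $O(\sqrt n\log n)$, and this is still the bound recorded in the 2026 survey [7]. Dasoulas et al. [2] rescale the scores, and Qi et al. [10] use cosine similarity.

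For dot-product attention on a ball, Castin, Ablin and Peyré [1] proved a bound of order $\sqrt n$ and showed that it is tight for moderate lengths. There is also a length-free bound that is exponential in the range of the scores [1, 4]. For the dot product, an exponential dependence is necessary [1]. Yudin et al. [15] give local bounds in terms of the attention distribution. The unsquared distance, or Laplace score, was proposed by Han et al. [5] for gating in mixtures of experts.

Each of these works studies a particular family of scores. We know of no earlier lower bound that holds for all scores. Nor do we know of a selective softmax head with a dimension-free Euclidean Lipschitz bound of order $n^{o(1)}$.

**Contributions.** We answer the question up to logarithmic factors. Throughout,

$$
\theta:=\tfrac12\log 2,\qquad \mathcal E(N):=\exp\sqrt{\theta\log N}=2^{\sqrt{(\log_2N)/2}} .
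$$

**1. A score with subpolynomial Lipschitz constant.** The Laplace score improves on the guarantee of [6], but its constant is still polynomial in $n$ (Theorem 1). A score that decreases like the squared logarithm of the distance has global constant $O(\mathcal E(n)\log n)$, for every bandwidth and dimension (Theorem 2).

**2. A matching barrier for all scores.** No selective distance-based score has global constant below the order $\mathcal E(n)$ when $d\ge\log^2 n$ (Theorem 3). In dimension $d\geq \mathcal E(n)^5$, the barrier extends to every continuous selective score, even on the unit ball, with a loss of $(\log n)^{1/4}$ (Theorem 4). This covers untied weights, scores computed by neural networks, and scores tuned to $n$. We obtain the trade-off at every level of selectivity.

**Organization.** Section 2 defines the problem and states three basic bounds. Section 3 presents the main results, and Section 4 discusses their limits. The theorems are proved in Section 5. The appendices prove the basic bounds and treat causal masking.

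**Notations.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The closed unit ball of $\mathbb R^d$ is $\mathbb B$, and $e_1,e_2$ are the first two basis vectors. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants.

## 2 Preliminaries

### 2.1 Problem Setup

A *score* is a continuous function $s:\mathbb R^d\times\mathbb R^d\to\mathbb R$. For a sequence $X=(x_1,\dots,x_p)$, self-attention is the map $f=(f_1,\dots,f_p)$ given by

$$
f_i(X)=\sum_{j=1}^pP_{ij}x_j,\qquad P_{ij}=\frac{k(x_i,x_j)}{Z_i},\qquad Z_i=\sum_{l=1}^pk(x_i,x_l),
$$

where $k(x,y):=\exp(s(x,y)-s(x,x))$. Subtracting $s(x,x)$ leaves the softmax unchanged, and it ensures that $k(x,x)=1$ and $Z_i\ge1$.

Let $\mathcal X$ be a ball or all of $\mathbb R^d$. The Lipschitz constant at context length $n$ is

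$$
\mathrm{Lip}_n(s;\mathcal X):=\max_{p\le n}\ \sup_{X\ne X'\in\mathcal X^p}\frac{\|f(X)-f(X')\|_F}{\|X-X'\|_F}.
$$

Taking $p=1$ shows that it is at least $1$. Replacing $s$ by $s(\cdot/\tau,\cdot/\tau)$ and $\mathcal X$ by $\tau\mathcal X$ does not change it. If matrices $W$ and $V$ are applied to each token before and after $f$, our upper bounds are multiplied by their operator norms.

We call $s$ *distance-based* if $s(x,y)=-\psi(\|x-y\|)$, where the profile $\psi$ is continuous and nondecreasing with $\psi(0)=0$.

**Selectivity.** Let $d\ge2$, and let $(x,y)$ be a uniformly random pair of orthogonal unit vectors. We say that $s$ is *$\Gamma$-selective* if

$$
\mathbb P\Big(\max_{z\in\mathbb B}s(x,z)\ \ge\ s(x,y)+\log\Gamma\Big)\ge\frac45. \tag{1}
$$

In words, a typical query has some key that it prefers to an unrelated key by a factor $\Gamma$. For $\beta>0$, the score $\beta\langle x,y\rangle$ is $e^\beta$-selective. A distance-based score is $\Gamma$-selective exactly when $\psi(\sqrt2)\ge\log\Gamma$.

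Retrieval among $n$ tokens forces selectivity of order $n$. To see this, let $x_1$ be a uniform unit vector, and let $x_3,\dots,x_n$ be uniform unit vectors orthogonal to $x_1$. Suppose that, with probability at least $9/10$, some choice of $x_2\in\mathbb B$ gives $P_{12}\ge1/4$. On this event,

$$
\sum_{j\ge3}e^{s(x_1,x_j)}\le3\max_{z\in\mathbb B}e^{s(x_1,z)}.
$$

Hence at least $8/9$ of the summands are at most $27/(n-2)$ times the maximum. Averaging over $j$ gives (1) with $\Gamma=(n-2)/27$.

### 2.2 Basic Bounds

The following three propositions are proved in Appendix A. The first is the usual decomposition of the Jacobian into value, key and query terms, as in [1, 6].

For a distance-based score and distinct tokens, put

$$
r_{ij}=\|x_i-x_j\|,\qquad g_{ij}=\psi'(r_{ij})\frac{x_i-x_j}{r_{ij}}\quad(i\ne j),\qquad g_{ii}=0,
$$

and define

$$
A=\max_j\sum_iP_{ij},\qquad B=\max_{j,\ \|v\|=1}\sum_iP_{ij}\langle g_{ij},v\rangle^2,\qquad \sigma^2=\max_i\sum_jP_{ij}r_{ij}^2 .
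$$

**Proposition 1.** *If $\psi$ is continuously differentiable and $\psi'\le\gamma$, then*

$$
\mathrm{Lip}_n(s;\mathcal X)\le\sup\big[\sqrt A+\sigma(\sqrt B+\gamma)\big],
$$

*where the supremum runs over sequences of at most $n$ distinct tokens in $\mathcal X$.*

The quantities $A$ and $B$ involve column sums of $P$, which the softmax does not normalize. The next result controls them in every dimension. It is a weighted form of the averaging argument behind Rankin's bound for spherical codes [11]. It plays the role that dimension-dependent covering arguments play in kernel regression [3].

**Proposition 2.** *Let $s$ be distance-based, with $t\mapsto\psi(\sqrt t)$ concave. For every sequence, every $z\in\mathbb R^d$ and every $r\ge0$,*

$$
\sum_{i:\ \|x_i-z\|\le r}\frac1{Z_i}\le e^{\psi(\sqrt2\,r)}.
$$

All our lower bounds come from one type of sequence. Many *satellites* $y_i$ attend to a smaller *hub* at $h$. When the hub moves to $h'$, the satellites shift part of their attention to a distant *anchor* $z$. The destabilizing effect of a token that attracts many queries was observed in [1]. The anchor amplifies it.

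**Proposition 3.** *Let $s$ be any score. Let $y_1,\dots,y_m,h,h',z\in\mathcal X$, and let $M,Q$ be positive integers with $m+M+Q\le n$. Suppose that, for all $i\in[m]$,*

$$
\sum_{l=1}^mk(y_i,y_l)\le3,\qquad \tfrac12\le Qk(y_i,z)\le4,\qquad Mk(y_i,h)\ge100,\qquad Mk(y_i,h')\le1. \tag{2}
$$

*Suppose also that a unit vector $v$ satisfies $\langle z,v\rangle=T>0$ and $|\langle w,v\rangle|\le T/100$ for all $w\in\{y_1,\dots,y_m,h,h'\}$. Then*

$$
\mathrm{Lip}_n(s;\mathcal X)\ge\frac{T}{20\,\|h-h'\|}\sqrt{\frac mM}.
$$

## 3 Lipschitz Constants of Selective Self-Attention

We first examine two distance-based scores and then turn to arbitrary ones. Throughout this section, $n\ge2$ and $\Gamma\ge2$.

### 3.1 Laplace Score

The simplest alternative to a quadratic score is $s^{\mathrm{Lap}}_\tau(x,y)=-\|x-y\|/\tau$, with bandwidth $\tau>0$.

**Theorem 1.** *For all $d$ and $\tau$,*

$$
\mathrm{Lip}_n(s^{\mathrm{Lap}}_\tau;\mathbb R^d)\lesssim n^{(2-\sqrt2)/4}\sqrt{\log n}.
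$$

*If $d\ge5\log^3n$, the reverse inequality also holds.*

The proof is in Section 5.1. We make two remarks.

**(i) Origin of the exponent.** Satellites at distance $r$ from a hub can be at distance $\sqrt2\,r$ from each other. About $e^{\psi(\sqrt2r)}$ of them fit before they start to attend mainly to each other. A hub of about $e^{\psi(r)}$ tokens already controls them all. For the Laplace score, the ratio of these two numbers reaches $n^{1-1/\sqrt2}$. Its square root gives the exponent $(2-\sqrt2)/4\approx0.146$.

**(ii) A design principle.** The harmful quantity is the increment $\psi(\sqrt2r)-\psi(r)$. To avoid polynomial growth, the total increase $\log n$ of the profile must be spread over many scales.

### 3.2 Log-Normal Score

**Choice of the profile.** Spreading the increase over many scales has a cost. If attention reaches out to distance $R$, an anchor amplifies the motion of a hub at scale $r$ by the factor $R/r$. Informally, scale $r$ then contributes

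$$
\frac Rr\,\exp\Big(\frac{\psi(\sqrt2r)-\psi(r)}2\Big)
$$

to the Lipschitz constant. All scales contribute equally when $\psi(\sqrt2r)-\psi(r)\approx2\log r$. This leads to the *log-normal score*

$$
s^{\mathrm{LN}}_\tau(x,y)=-\psi_*\Big(\frac{\|x-y\|}\tau\Big),\qquad \psi_*(r)=\frac{\log^2(e+r^2)-1}{2\log2}. \tag{3}
$$

This score is smooth and does not depend on $n$. It is computed entrywise from the squared distances that $L_2$ attention already uses.

**Theorem 2.** *(a) For all $d$ and $\tau$,*

$$
\mathrm{Lip}_n(s^{\mathrm{LN}}_\tau;\mathbb R^d)\lesssim\mathcal E(n)\log n.
$$

*(b) Let $d\geq2$, and choose $\tau$ so that $\psi_*(\sqrt2/\tau)=\log\Gamma$. Then $s^{\mathrm{LN}}_\tau$ is $\Gamma$-selective and, with $N=\min\{n,\Gamma\}$,*

$$
\mathrm{Lip}_n(s^{\mathrm{LN}}_\tau;\mathbb B)\lesssim\mathcal E(N)\log N.
$$

The proof is in Section 5.2.

**(i) Unbounded inputs.** Part (a) is a global bound of order $n^{o(1)}$. It may be compared with the bound $O(\sqrt n\log n)$ for the head proposed in [6].

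**(ii) Arbitrarily long sequences.** Part (b) gives a length-free bound of order $\Gamma^{o(1)}$. For the score $\beta\langle x,y\rangle$ with $\Gamma=e^\beta$, the best length-free constant is polynomial in $\Gamma$ [1].

### 3.3 Arbitrary Scores

We now show that the log-normal score is optimal up to logarithmic factors. For distance-based competitors, a polylogarithmic dimension is enough.

**Theorem 3.** *Let $d\ge\log^2n$. Every distance-based score with $\sup\psi\ge\log n$ satisfies*

$$
\mathrm{Lip}_n(s;\mathbb R^d)\gtrsim\mathcal E(n).
$$

The proof is in Section 5.3.

**Challenges.** A general score has no profile. It may be asymmetric, a query may prefer a key far from itself, and the effective bandwidth may vary from point to point. Moreover, the Lipschitz constant controls the dependence on the key only weakly, because a key of small weight has little effect on the output.

We first show that, in a stable head, no key can score much higher than the query itself. We then define a profile by taking medians over queries and keys. Finally, we show that the sequences needed for Proposition 3 can be rotated and slightly perturbed so that the true scores agree with this profile. The last step adapts Milman's random rotation argument for Dvoretzky's theorem [8], and it needs quantitative regularity only in the query.

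**Theorem 4.** *Let $N=\min\{n,\Gamma\}$ and $d\ge\mathcal E(N)^5$. Every $\Gamma$-selective score satisfies*

$$
\mathrm{Lip}_n(s;\mathbb B)\gtrsim\frac{\mathcal E(N)}{(\log N)^{1/4}}.
$$

*Consequently, by Theorem 2(b),*

$$
\frac{\mathcal E(N)}{(\log N)^{1/4}}\ \lesssim\ \inf_{s\ \Gamma\text{-selective}}\mathrm{Lip}_n(s;\mathbb B)\ \lesssim\ \mathcal E(N)\log N. \tag{4}
$$

The proof is in Section 5.4.

**(i) No polylogarithmic guarantee.** The function $\mathcal E(n)$ grows faster than every power of $\log n$. Hence no score combines retrieval among $n$ tokens with a dimension-free polylogarithmic Lipschitz constant.

**(ii) Selectivity under a stability budget.** Suppose a head must be $L$-Lipschitz on $\mathbb B$ at every length. Inverting (4) shows that, in sufficiently high dimension, its best possible selectivity is $L^{(2+o(1))\log_2L}$ as $L\to\infty$.

### 3.4 Summary of Main Results

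| Score | Domain | Lipschitz constant | Dimension for the lower bound |
|---|---|---|---|
| Dot product [6] | $\mathbb R^d$ | $\infty$ | any |
| Squared distance [6] | $\mathbb R^d$ | $\lesssim\sqrt n\log n$ | n/a |
| Laplace | $\mathbb R^d$ | $\asymp n^{(2-\sqrt2)/4}\sqrt{\log n}$ | $d\ge5\log^3n$ |
| Log-normal | $\mathbb R^d$ | $\lesssim\mathcal E(n)\log n$ | n/a |
| Any $n$-selective distance-based score | $\mathbb R^d$ | $\gtrsim\mathcal E(n)$ | $d\ge\log^2n$ |
| Any $n$-selective score | $\mathbb B$ | $\gtrsim\mathcal E(n)(\log n)^{-1/4}$ | $d\ge\mathcal E(n)^5$ |

## 4 Discussion

Up to logarithmic factors, selecting one token among $n$ with softmax attention costs a factor $2^{\sqrt{(\log_2n)/2}}$ in stability. The constant in the exponent comes from Euclidean geometry: many points can lie at distance $r$ from a center and at distance $\sqrt2\,r$ from one another.

The results have three limits. First, the two sides of (4) differ by a factor $(\log N)^{5/4}$. Second, the statements are worst-case and asymptotic, and the constants in the lower bounds are poor. Even ignoring constants and logarithms, $\mathcal E(n)$ falls below the Laplace rate only near $n=10^7$, so we make no claim about practical gains. Third, the lower bounds concern heads whose values are the tokens themselves. They do not cover low-rank value maps.

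**Future directions.** It remains open whether the dimension in Theorem 4 can be reduced to a polylogarithm. It would also be useful to know the corresponding trade-off for scores that depend on the whole sequence, such as those produced by Sinkhorn normalization [12], and for stacks of weakly selective layers.

## 5 Proofs of the Main Results

**Overview.** The upper bounds combine Propositions 1 and 2. The lower bounds apply Proposition 3, at one scale for Theorem 1 and at all scales for Theorems 3 and 4. Since $\mathrm{Lip}_n\ge1$, in the lower bounds we may assume that $n$, or $N$ in Theorem 4, exceeds a universal constant.

We use two standard facts.

**Lemma 1.** *If $K\ge2$ and $p\ge4\varepsilon^{-2}\log K$, then $\mathbb R^p$ contains $K$ unit vectors whose pairwise inner products are at most $\varepsilon$ in absolute value.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-p\varepsilon^2/2}\le2K^{-2}$. There are fewer than $K^2/2$ pairs. ∎

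A continuous function $F$ on a connected sphere has a unique median $\operatorname{med}F$ under the uniform measure. Moreover, $|\operatorname{med}F-\operatorname{med}F'|\le\sup|F-F'|$.

**Lemma 2** (Lévy's lemma; see [9, Chapter 2]). *Let $F$ be continuous on the unit sphere of $\mathbb R^p$, with $p\ge3$. A uniform point of the sphere lies within distance $\varepsilon$ of the level set $\{F=\operatorname{med}F\}$ with probability at least $1-2e^{-(p-2)\varepsilon^2/2}$.*

### 5.1 Proof of Theorem 1

By scaling, take $\tau=1$. Put $\kappa=1-1/\sqrt2$.

**Step 1 - Column sums.** Since $\sum_i1/Z_i\le n$, Proposition 2 gives, for every $z\in\mathbb R^d$,

$$
\sum_i\frac{e^{-\|x_i-z\|}}{Z_i}=\int_0^\infty e^{-r}\sum_{i:\|x_i-z\|\le r}\frac1{Z_i}\,dr\le\int_0^\infty e^{-r}\min\{n,e^{\sqrt2r}\}\,dr\le4n^\kappa. \tag{5}
$$

Taking $z=x_j$ gives $A\le4n^\kappa$.

**Step 2 - Directional column sums.** Fix $j$ and a unit vector $v$. Let $r_0=(\log n)/10$ and $\lambda=\sqrt{r_0}$. If $r_{ij}\ge r_0$, concavity of the square root gives

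$$
\|x_i-x_j\mp\lambda v\|\le r_{ij}+\tfrac12\mp\lambda\langle g_{ij},v\rangle.
$$

Applying (5) at the two points $z=x_j\pm\lambda v$ and averaging, we obtain

$$
\sum_{i:\,r_{ij}\ge r_0}P_{ij}\cosh(\lambda\langle g_{ij},v\rangle)\le4\sqrt e\,n^\kappa.
$$

Since $t^2\le2\cosh t$, these indices contribute at most $8\sqrt e\,n^\kappa/r_0$ to $B$. By Proposition 2, the other indices contribute at most $e^{\sqrt2r_0}=n^{\sqrt2/10}$. As $\sqrt2/10<\kappa$, we conclude that $B\lesssim n^\kappa/\log n$.

**Step 3 - Upper bound.** Let $R=2+\log n$. We have $P_{ij}\le e^{-r_{ij}}$, and $r^2e^{-r}$ decreases for $r\ge2$. Hence $\sigma^2\le R^2+nR^2e^{-R}\le2R^2$. Proposition 1 with $\gamma=1$ now gives $\mathrm{Lip}_n\lesssim n^{\kappa/2}\sqrt{\log n}$.

**Step 4 - Lower bound.** Let

$$
m=Q=\lfloor n/3\rfloor,\qquad r=\frac{1+\log m}{\sqrt2}\le\frac{\log n}{\sqrt2},\qquad M=\lceil100e^r\rceil.
$$

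For large $n$ we have $M\le n/3$. By Lemma 1, there are unit vectors $u_1,\dots,u_m$, orthogonal to $e_1$ and $e_2$, with pairwise inner products at most $1/\log n$. Put $y_i=ru_i$. For $i\ne l$,

$$
\|y_i-y_l\|\ge\sqrt2\,r\,(1-1/\log n)\ge\log m.
$$

Take $h=0$, $h'=\sqrt{12r+36}\,e_2$ and $z=Te_1$, where $T^2=\log^2m-r^2$. The distances from $y_i$ to $h$, $h'$ and $z$ are $r$, $r+6$ and $\log m$. Thus (2) holds.

Finally, $T\asymp\log n$, $\|h-h'\|\asymp\sqrt{\log n}$ and $m/M\asymp n^\kappa$. Proposition 3 with $v=e_1$ gives $\mathrm{Lip}_n\gtrsim n^{\kappa/2}\sqrt{\log n}$. ∎

### 5.2 Proof of Theorem 2

Rescale the tokens so that the bandwidth is $1$. In part (b), all distances are then at most $2/\tau$. Selectivity in (b) is immediate from the choice of $\tau$. If $\Gamma\ge n$, the bound in (b) follows from (a), so in (b) we assume $N=\Gamma$. In (a) we put $N=n$.

**Step 1 - Properties of the profile.** Write $\psi=\psi_*$ and $\omega(r)=\log(e+r^2)\ge1$, so that $\psi=(\omega^2-1)/(2\log2)$. The function $\log^2w$ is concave for $w\ge e$, so Proposition 2 applies.

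From $\omega(\sqrt2r)\le\omega(r)+\log2$ and $\psi'(r)=2r\omega e^{-\omega}/\log2$, we get

$$
e^{\psi(\sqrt2r)-\psi(r)}\le\sqrt2\,e^{\omega(r)},\qquad \psi'(r)^2\le9\,\omega(r)^2e^{-\omega(r)}\le5. \tag{6}
$$

Also $d\omega/d\psi=(\log2)/\omega\le\log2$. In particular, $e^{\omega-\psi}$ is a decreasing function of $r$.

For an integer $a\ge0$, define $\rho_a$ by $\psi(\rho_a)=a$, and put $\omega_a=\omega(\rho_a)=\sqrt{1+2a\log2}$. Let

$$
J=\lceil\log n\rceil\ \text{ in case (a)},\qquad J=\lfloor\psi(2/\tau)\rfloor+1\ \text{ in case (b)}.
$$

In case (a), $\omega_J\le\sqrt{1+2\log2\cdot\log n}+\log2$. In case (b),

$$
\omega_J\le\omega(2/\tau)+\log2\le\omega(\sqrt2/\tau)+2\log2=\sqrt{1+2\log2\cdot\log\Gamma}+2\log2.
$$

In both cases,

$$
\omega_J\le2\log\mathcal E(N)+3,\qquad J\le\omega_J^2\lesssim\log N. \tag{7}
$$

Call a pair $(i,j)$ *far* if $\psi(r_{ij})\ge J$. In case (a), a far pair has $P_{ij}\le e^{-J}\le1/n$. In case (b), there are no far pairs.

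**Step 2 - Column sums.** Fix $j$. For $a\in[J]$, let $I_a=\{i:a-1\le\psi(r_{ij})<a\}$. Proposition 2 and (6) give

$$
\sum_{i\in I_a}P_{ij}\le e^{1-a}e^{\psi(\sqrt2\rho_a)}\le4e^{\omega_a}.
$$

For $i\in I_a$ we have $\omega_a-\log2\le\omega(r_{ij})\le\omega_a$, and therefore $\|g_{ij}\|^2\le18\,\omega_a^2e^{-\omega_a}$. In the bound for $B$, the factors $e^{\omega_a}$ and $e^{-\omega_a}$ cancel. Summing over $a$ and adding the far pairs yields

$$
A\le1+4Je^{\omega_J},\qquad B\le5+72J\omega_J^2.
$$

**Step 3 - Conclusion.** A pair that is not far has $r_{ij}^2\le e^{\omega_J}$. A far pair has

$$
P_{ij}r_{ij}^2\le e^{\omega(r_{ij})-\psi(r_{ij})}\le e^{\omega_J-J}\le e^{\omega_J}/n.
$$

Thus $\sigma^2\le2e^{\omega_J}$. Proposition 1 with $\gamma=\sqrt5$, together with (7), gives

$$
\mathrm{Lip}_n\lesssim e^{\omega_J/2}\sqrt J\,\omega_J\lesssim\mathcal E(N)\log N.\qquad∎
$$

### 5.3 Proof of Theorem 3

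Let $L=\mathrm{Lip}_n(s;\mathbb R^d)$, which we may assume is finite. Put

$$
Q=\lfloor n/3\rfloor,\qquad\varepsilon=\frac3{\sqrt{\log n}},\qquad q=\sqrt{2(1-\varepsilon)},\qquad Y=500L.
$$

For large $n$, we have $q^2\ge4/3$ and $\theta-\varepsilon\le\log q\le\theta$. By Lemma 1, there are unit vectors $u_0,\dots,u_Q$, orthogonal to $e_1$, with pairwise distances at least $q$.

Choose $R$ with $\psi(R)=\log Q$. Define $r_j=Rq^{-j}$ and, for $j\ge1$, $\Delta_j=\psi(r_{j-1})-\psi(r_j)$.

**Step 1 - One scale.** Suppose that $\Delta_j\ge5$. Set

$$
m=\lceil e^{\psi(r_{j-1})}\rceil,\qquad M=\lceil100e^{\psi(r_j)}\rceil.
$$

Then $M\le101e^{\psi(r_j)}\le e^{\psi(r_{j-1})}\le m\le Q$.

Take $y_i=r_ju_i$ for $i\in[m]$, and take $h=0$, $h'=r_ju_0$ and $z=Te_1$ with $T=(R^2-r_j^2)^{1/2}\ge R/2$. Each satellite is at distance $r_j$ from $h$ and at distance $R$ from $z$. It is at distance at least $r_{j-1}$ from $h'$ and from the other satellites. Hence (2) holds, and Proposition 3 gives

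$$
L\ge\frac{q^j}{40}\sqrt{\frac{e^{\Delta_j}}{101}}.
$$

Whether or not $\Delta_j\ge5$, it follows that

$$
\Delta_j\le5+2(\log Y-j\log q)_+. \tag{8}
$$

**Step 2 - The smallest scale.** Let $J$ be the least integer with $q^J\ge Y$. Suppose that $\psi(r_J)\ge5$. Then Proposition 3 applies with $m=1$, $M=100$, $y_1=h=0$, $h'=r_Ju_0$ and $z=Re_1$. It gives $L\ge q^J/200\ge2.5L$, which is impossible. Hence $\psi(r_J)<5$.

**Step 3 - Summation.** Summing (8) over $j\in[J]$ gives

$$
\log Q=\psi(R)\le5(J+1)+\frac{\log^2Y}{\log q}.
$$

Since $(J+1)\log q\le\log Y+2\theta$, this implies

$$
(\log Y+3)^2\ge\log q\cdot\log Q\ge\theta\log n-O(\sqrt{\log n}).
$$

Therefore $\log L\ge\sqrt{\theta\log n}-O(1)$. ∎

### 5.4 Proof of Theorem 4

Let $L=\mathrm{Lip}_n(s;\mathbb B)$. We may assume $L\le\mathcal E(N)$, since otherwise there is nothing to prove. Define

$$
\ell=\log\frac N{6\,\mathcal E(N)^2},\qquad\alpha_0=\frac1{1000L},\qquad\varepsilon=\alpha_0^2.
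$$

We have $\varepsilon^{-2}\le10^{12}\mathcal E(N)^4$ and $d\ge\mathcal E(N)^5$. Thus, for large $N$,

$$
\ell\ge10,\qquad e^{\ell+1}\le\frac N{1000},\qquad 6L^2+1\le N,\qquad d-3\ge16\,\varepsilon^{-2}\log N. \tag{9}
$$

**Step 1 - No key is much better than the query itself.** We claim that

$$
k(x,z)\le6L^2\qquad\text{for all }x,z\in\mathbb B. \tag{10}
$$

Let $m=\lceil5L^2\rceil\le6L^2$, and let $v$ be a unit vector orthogonal to $x$ and $z$. For small $t>0$, put $z_t=\sqrt{1-t^2}\,z+tv\in\mathbb B$. Then $\|z_t-z\|=t+O(t^2)$.

Consider the sequence formed by $z_t$ and $m$ copies of $x$. The output at each copy of $x$ has $v$-component $t\,k(x,z_t)/(m+k(x,z_t))$. Comparing with $t=0$ and letting $t\to0$ gives

$$
L\ge\sqrt m\,\frac{k(x,z)}{m+k(x,z)}.
$$

If $k(x,z)\ge m$, the right side is at least $\sqrt m/2>L$. This proves (10).

Now let $D(x,y)=-\log k(x,y)$, and define its truncation

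$$
\chi(x,y)=\min\{D(x,y)_+,\ \ell+1\}.
$$

We will repeatedly use the implications

$$
\chi<\ell+1\ \Rightarrow\ D\le\chi,\qquad\qquad\chi>0\ \Rightarrow\ D\ge\chi. \tag{11}
$$

By (1) and (10), a uniform orthogonal pair of unit vectors satisfies $\chi(x,y)\ge\ell$ with probability at least $4/5$.

**Step 2 - The median profile.** For $\rho\in[0,1]$, $\phi\in[0,\pi/2]$ and a unit vector $y$, define

$$
G_\rho(\phi,y)=\operatorname{med}_u\,\chi\big(\rho(y\cos\phi+u\sin\phi),\ \rho y\big),\qquad g_\rho(\phi)=\operatorname{med}_y\,G_\rho(\phi,y).
$$

Here $u$ is a uniform unit vector orthogonal to $y$. Both functions are continuous in all their arguments. Indeed, $\chi$ is uniformly continuous on $\mathbb B^2$, and nearby values of $y$ are related by a rotation close to the identity.

Clearly $g_0(\pi/2)=0$. We also have $g_1(\pi/2)\ge\ell$. Otherwise, for at least half of all $y$, at least half of all $u$ would satisfy $\chi(u,y)<\ell$. This event would have probability at least $1/4$, contradicting Step 1.

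Choose $\rho\in(0,1]$ with $g_\rho(\pi/2)=\ell$, and replace $s$ by $s(\rho\,\cdot,\rho\,\cdot)$. The new attention map is still $L$-Lipschitz on $\mathbb B$ at all lengths up to $n$. From now on $k$, $D$ and $\chi$ refer to the new score, and $G$ and $g$ denote its medians at radius $1$. Thus

$$
g(\pi/2)=\ell.
$$

**Step 3 - Regularity in the query.** We claim that, for $x,x',y\in\mathbb B$ with $x\ne y$,

$$
\eta:=\min\big\{1,\ |\chi(x,y)-\chi(x',y)|\big\}\le12L\,\frac{\|x-x'\|}{\|x-y\|}. \tag{12}
$$

Assume $\eta>0$. Let $\chi_0$ be the smaller of the two values of $\chi$. Put $M=\lceil e^{\chi_0}\rceil$ and $w(x)=1/(1+Mk(x,y))$. By (9), $M+1\le n$.

In the sequence formed by $M$ copies of $y$ and one token $x$, the output at $x$ is $y+w(x)(x-y)$. Hence $x\mapsto w(x)\|x-y\|$ is $L$-Lipschitz. Since $0\le w\le1$,

$$
|w(x)-w(x')|\,\|x-y\|\le(L+1)\|x-x'\|\le2L\|x-x'\|.
$$

Put $\lambda=Me^{-\chi_0}\in[1,2]$. By (11), $Mk(\cdot,y)$ is at least $\lambda$ at one of the points $x,x'$ and at most $\lambda e^{-\eta}$ at the other. Therefore

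$$
|w(x)-w(x')|\ge\int_{\log\lambda-\eta}^{\log\lambda}\frac{e^t}{(1+e^t)^2}\,dt\ge\frac\eta6,
$$

because the interval of integration lies in $[-1,1]$. This proves (12).

Apply (12) with $x=u$ and $x'=y\cos\phi+u\sin\phi$, where $u$ and $y$ are orthogonal unit vectors. Here $\|x-x'\|\le\sqrt2\cos\phi$ and $\|x-y\|=\sqrt2$. Taking medians gives

$$
g(\phi)\ge\ell-1\qquad\text{whenever }\cos\phi\le\frac1{100L}. \tag{13}
$$

**Step 4 - Realizing the profile.** We prove the following statement.

*Claim. Let $a_1,\dots,a_K$ be unit vectors, with $K\le N$. Assign to each $a_j$ an angle $\phi_j\in[\alpha_0,\pi/2]$. Call $(i,j)$ admissible if $a_i$ is within distance $\varepsilon$ of a unit vector $a_{ij}$ that makes angle $\phi_j$ with $a_j$. Then there are an orthogonal matrix $U$ and unit vectors $b_1,\dots,b_K$ such that $\|b_j-Ua_j\|\le\varepsilon$ for all $j$, and*

$$
|\chi(b_i,b_j)-g(\phi_j)|\le\tfrac12\qquad\text{for every admissible }(i,j). \tag{14}
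$$

Draw $U$ from the Haar measure, and put $\delta=2e^{-(d-3)\varepsilon^2/2}$. Let $b_j$ be a point of the level set $\{y:G(\phi_j,y)=g(\phi_j)\}$ nearest to $Ua_j$. We break ties lexicographically, so that $b_j$ is a measurable function of $Ua_j$ alone. By Lemma 2, $\|b_j-Ua_j\|\le\varepsilon$ except with probability $\delta$.

Fix an admissible pair $(i,j)$, and condition on a value of $Ua_j$ for which this bound holds. Let $R_j$ be the plane rotation taking $Ua_j$ to $b_j$. It moves every unit vector by at most $\varepsilon$. Conditionally, $\xi=R_jUa_{ij}$ is uniform among the unit vectors at angle $\phi_j$ from $b_j$.

Apply Lemma 2 on the unit sphere of $b_j^\perp$. Except with probability $\delta$, there is a unit vector $\xi'$ at angle $\phi_j$ from $b_j$ such that

$$
\|\xi'-\xi\|\le\varepsilon,\qquad\chi(\xi',b_j)=G(\phi_j,b_j)=g(\phi_j).
$$

The total failure probability is at most $(N+N^2)\delta$, which is less than $1$ by (9). Fix a matrix $U$ for which nothing fails. Passing through the points $Ua_i$, $Ua_{ij}$ and $\xi$ shows that $\|b_i-\xi'\|\le4\varepsilon$. Also $\|\xi'-b_j\|\ge\alpha_0/2$. With $x=\xi'$, $x'=b_i$ and $y=b_j$, the right side of (12) is at most $96L\varepsilon/\alpha_0<1/2$. This proves the claim.

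**Step 5 - Increments of the profile.** Define $\alpha_j\in[\alpha_0,\pi/2)$ recursively by $\cos\alpha_{j+1}=\cos^2\alpha_j$. Since $1-c^2\le2(1-c)$,

$$
2(1-\cos\alpha_j)\le2^j\alpha_0^2. \tag{15}
$$

We show that

$$
g(\alpha_0)\le6,\qquad\Delta_j:=g(\alpha_{j+1})-g(\alpha_j)\le7+j\log2\quad(j\geq0). \tag{16}
$$

For the second inequality, we may assume $\Delta_j\ge7$. Then $g(\alpha_j)\le\ell-6$ and $g(\alpha_{j+1})\ge7$. Put

$$
m=\lceil e^{g(\alpha_{j+1})}\rceil,\qquad M=\lceil200e^{g(\alpha_j)}\rceil,\qquad Q=\lceil e^\ell\rceil.
$$

By (9), $m+M+Q\le N$. By (9) and Lemma 1, there are unit vectors $u_0,\dots,u_m$, orthogonal to $e_1$ and $e_2$, whose pairwise inner products are at most $\varepsilon/2$ in absolute value. Apply the claim to the following $m+3$ points.

| Point | Assigned angle | Name of its image |
|---|---|---|
| $e_1$ | $\pi/2$ | $z$ |
| $e_2$ | $\alpha_j$ | $h$ |
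| $v_i=e_2\cos\alpha_j+u_i\sin\alpha_j$, for $0\le i\le m$ | $\alpha_{j+1}$ | $y_i$ |

The pairs $(v_i,e_1)$ and $(v_i,e_2)$ have exactly the assigned angles, so they are admissible. The pairs $(v_i,v_l)$ with $i\ne l$ are admissible too. Indeed, replace $u_i$ by its normalized projection onto $u_l^\perp$. This moves $v_i$ by at most $\varepsilon$, and it makes the inner product with $v_l$ equal to $\cos^2\alpha_j=\cos\alpha_{j+1}$.

By (14) and (11), for $i\ne l$,

$$
k(y_i,h)\ge e^{-g(\alpha_j)-1/2},\qquad k(y_i,y_l)\le e^{-g(\alpha_{j+1})+1/2},\qquad e^{-\ell-1/2}\le k(y_i,z)\le e^{-\ell+1/2}.
$$

Set $h'=y_0$. For $i\in[m]$, these bounds give

$$
\sum_{l=1}^mk(y_i,y_l)\le1+\sqrt e,\qquad e^{-1/2}\le Qk(y_i,z)\le2\sqrt e,
$$

$$
Mk(y_i,h)\ge200e^{-1/2},\qquad Mk(y_i,h')\le201e^{-13/2}.
$$

So (2) holds. Take $v=z$ and $T=1$. Every other point has inner product at most $2\varepsilon\le1/100$ with $z$ in absolute value. By (15),

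$$
\|h-h'\|\le2^{j/2}\alpha_0+2\varepsilon\le2\cdot2^{j/2}\alpha_0.
$$

Since $m/M\ge e^{\Delta_j}/201$, Proposition 3 yields

$$
e^{\Delta_j/2}\le40\sqrt{201}\,L\alpha_0\,2^{j/2}\le2^{j/2}.
$$

This proves the second inequality in (16).

For the first inequality, suppose that $g(\alpha_0)>6$. Apply the claim to $e_1$, $e_2$ and $e_2\cos\alpha_0+u\sin\alpha_0$, where $u$ is a unit vector orthogonal to $e_1$ and $e_2$. Assign the angles $\pi/2$, $\pi/2$ and $\alpha_0$, and call the images $z$, $h$ and $h'$.

Then $k(h,h')\le e^{-11/2}<1/100$ and $e^{-1/2}\le Qk(h,z)\le2\sqrt e$, with $Q=\lceil e^\ell\rceil$ as before. Also $\|h-h'\|\le2\alpha_0$. Proposition 3 with $m=1$, $y_1=h$, $M=100$ and $v=z$ gives $L\ge1/(400\alpha_0)=2.5L$, a contradiction.

**Step 6 - Summation.** Let $J$ be the least integer with $2^J\alpha_0^2/2\ge\log(100L)$. Since $\cos\alpha_0\le e^{-\alpha_0^2/2}$, we have $\cos\alpha_J\le1/(100L)$. By (13) and (16),

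$$
\ell\le g(\alpha_J)+1\le7+7J+\theta J^2\le\theta(J+11)^2.
$$

Because $\ell=\log N-O(\sqrt{\log N})$, this gives

$$
\theta J\ge\sqrt{\theta\ell}-11\theta\ge\sqrt{\theta\log N}-O(1).
$$

Equivalently, $2^{J/2}\gtrsim\mathcal E(N)$. On the other hand, the minimality of $J$ and the assumption $L\le\mathcal E(N)$ give

$$
2^{J/2}\le2000L\sqrt{\log(100L)}\lesssim L(\log N)^{1/4}.
$$

Hence $L\gtrsim\mathcal E(N)(\log N)^{-1/4}$. ∎

## Appendix A: Proofs of the Basic Bounds

**Proof of Proposition 1.** At a sequence of distinct tokens, the derivative of $s(x_i,x_j)$ in the direction $H=(h_1,\dots,h_p)$ is $\langle g_{ij},h_j-h_i\rangle$. Differentiating the softmax shows that the derivative of $f_i$ is

$$
\sum_jP_{ij}h_j+\sum_jP_{ij}(x_j-f_i)\langle g_{ij},h_j\rangle-\sum_jP_{ij}(x_j-f_i)\langle g_{ij},h_i\rangle.
$$

The mean minimizes the weighted squared distance, so $\sum_jP_{ij}\|x_j-f_i\|^2\le\sigma^2$. Apply the Cauchy–Schwarz inequality to each of the three terms and sum over $i$. Their squared Frobenius norms are at most

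$$
A\|H\|_F^2,\qquad\sigma^2B\|H\|_F^2,\qquad\sigma^2\gamma^2\|H\|_F^2.
$$

Now take two sequences in $\mathcal X^p$, each with distinct tokens. The segment between them lies in $\mathcal X^p$, and tokens collide at only finitely many of its points. Since $f$ is continuous, integrating along the segment proves the bound for this pair. Such pairs are dense, so the bound holds in general. ∎

**Proof of Proposition 2.** Let $I=\{i:\|x_i-z\|\le r\}$, which we may assume is nonempty. Put $w_i=1/Z_i$ and $W=\sum_{i\in I}w_i$. The kernel is symmetric and $2w_iw_l\le w_i^2+w_l^2$, so

$$
\sum_{i,l\in I}w_iw_l\,k(x_i,x_l)\le\sum_{i\in I}w_i^2Z_i=W.
$$

Let $Y$ and $Y'$ be independent tokens whose indices are drawn from $I$ with probabilities $w_i/W$. Then

$$
\mathbb E\|Y-Y'\|^2\le2\,\mathbb E\|Y-z\|^2\le2r^2.
$$

The function $t\mapsto e^{-\psi(\sqrt t)}$ is convex and nonincreasing. By Jensen's inequality, the double sum above is at least $W^2e^{-\psi(\sqrt2r)}$. Hence $W\le e^{\psi(\sqrt2r)}$. ∎

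**Proof of Proposition 3.** Let $X$ consist of $M$ copies of $h$, then $Q$ copies of $z$, then $y_1,\dots,y_m$. Let $X'$ be the same sequence with $h'$ in the first $M$ positions. Then $\|X-X'\|_F=\sqrt M\,\|h-h'\|$.

By (2), the total weight that $y_i$ gives to the copies of $z$ is at most $4/100$ in $X$. In $X'$ it is at least

$$
\frac{1/2}{1/2+3+1}=\frac19.
$$

In either sequence, the other tokens contribute at most $T/100$ in absolute value to the $v$-component of the output. The output at $y_i$ therefore changes by at least

$$
T\Big(\frac19-\frac4{100}-\frac2{100}\Big)\ge\frac T{20}.
$$

Thus $\|f(X)-f(X')\|_F\ge\sqrt m\,T/20$. ∎

## Appendix B: Causal Masking

Suppose that token $i$ attends only to tokens $l\le i$, so that $Z_i=\sum_{l\le i}k(x_i,x_l)$.

All the lower bounds remain valid. In each test sequence the queries of interest come last. Masking then only removes some of their attention to one another, which preserves the inequalities we used.

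The upper bounds remain valid with an extra factor $O(\sqrt{\log n})$. In the setting of Proposition 2, fix an integer $a\ge0$. Let $I$ be the set of tokens in the ball with $2^a\le Z_i<2^{a+1}$. Jensen's inequality with uniform weights gives

$$
|I|^2e^{-\psi(\sqrt2r)}\le\sum_{i,l\in I}k(x_i,x_l)\le2\sum_{i\in I}Z_i\le2^{a+2}|I|.
$$

Hence $\sum_{i\in I}1/Z_i\le4e^{\psi(\sqrt2r)}$. Since $1\le Z_i\le n$, summing over $a$ proves Proposition 2 with an extra factor $4\log_2(2n)$. Our bounds on $A$ and $B$ grow by at most this factor. Proposition 1 and the bounds on $\sigma$ are unchanged.
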